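\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\before}[1]{G_{<#1}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\DTC}{DTC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cond}{cond}
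\newcommand{\kl}[2]{\KL(#1\,\|\,#2)}

\title{Real-Data Thresholds and Stable Schedules for\\
Self-Distilled Masked Diffusion Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion language model that is retrained on its own parallel samples inherits the error of its sampler and passes it on. We determine how much real data is needed to stop this error from compounding, with no assumption that the data are close to independent. Suppose that the sampler decodes $n$ random tokens per step, that its factorization error on the data is at most $\eps$, and that a fraction $\lambda$ of every training set is real. Under perfect learning, the worst-case Kullback--Leibler error after $t$ rounds is exactly $-\log a_t$, where $a_0=1$ and $a_{t+1}=\lambda+(1-\lambda)e^{-\eps}a_t^n$. The loop therefore has a phase transition at $\lambda=1-1/n$. Below it, an arbitrarily small one-pass error can grow to a constant, and accumulating all past data does not prevent collapse. Randomizing the step sizes lowers the threshold as far as one likes. For every $\lambda>0$ we give a schedule that takes $O(\lambda^{-1}\log n)$ more steps on average and keeps the error of all rounds proportional to the factorization error plus the excess training loss. We also find the exact price of stability. On sequences of length $L$, the fastest stable state-independent schedules take asymptotically $(\log L)/s_\lambda$ steps, where $s_\lambda$ solves $(e^s-1)/s=1/(1-\lambda)$. Random-order schedules with deterministic step sizes need a number of steps linear in $L$.
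\end{abstract}

\section{Introduction}\label{sec:intro}

Masked diffusion language models \citep{austin2021,sahoo2024,shi2024,nie2025} owe their speed to filling several positions with one call to the network. Each position is drawn from its own conditional, so even an exact network leaves a \emph{factorization error}. For a single pass this error is well understood, and schedules are known that make it small in few steps \citep{li2025,chen2025,lavenant2025,zhao2026,wainwright2026}.

These guarantees end when the samples become training data. \citet{han2026} modelled the resulting loop by the map $q\mapsto\lambda p+(1-\lambda)S(q)$, where $p$ is the data distribution, $S$ the sampler and $\lambda$ the fraction of real data. Two of the findings of that paper point in opposite directions. To first order around a product distribution, every $\lambda>0$ makes the map a contraction. Yet in the experiment with LLaDA at four tokens per step, a training set that was half real did not halt the drift of the end token. For random schedules, the theorems there that hold far from independence concern particular events.

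This leaves open the question that anyone running such a loop has to answer: given a sampler that is accurate for one pass, how much real data keeps it accurate in all rounds? For an exact sequential sampler and perfect learning, any fixed positive fraction is enough \citep[Sec.~6]{hardt2026}. We show that parallel decoding creates a threshold, compute it, and find the schedules that make it smallest. Our contributions:
\begin{itemize}\setlength{\itemsep}{2pt}
\item \emph{The exact worst case} (Section~\ref{sec:threshold}). For $n$ tokens per step we compute the largest possible error after any number of rounds, for every $\lambda$ and every factorization error. It is governed by a branching process, which is critical at $\lambda=1-1/n$. For the block sampler in the experiments of \citet{han2026}, the threshold lies between $5/7$ and $3/4$.
\item \emph{A guarantee for all rounds, with learning error} (Section~\ref{sec:stable}). We attach a number $\Gamma$ to every state-independent schedule, its \emph{gain}, and bound the error uniformly in the round, the length and the alphabet when $(1-\lambda)\Gamma<1$. A randomly shifted time grid brings the gain arbitrarily close to one.
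\item \emph{The trade-off between steps and real data} (Section~\ref{sec:steps}). With $\kappa\log L$ steps on average, the smallest threshold that a state-independent schedule can have is exactly
\[
  1-\frac{1}{\kappa\,(e^{1/\kappa}-1)} .
\]
The lower bound holds for arbitrary laws on ordered partitions, with no symmetry assumed. With a random order and deterministic step sizes, no sublinear number of steps is stable for any $\lambda<1$.
\end{itemize}

\section{Setup}\label{sec:setup}

\paragraph{Parallel decoding.}
We work in the model of \citet{han2026}. Sequences lie in $\cX^L$ for a finite alphabet $\cX$, and logarithms are natural. A \emph{table} $Q$ has a row $Q_i(\cdot\mid x_D)$, a distribution on $\cX$, for each context $x_D$ and each position $i\notin D$. The table $\cond(q)$ consists of the conditionals $q_i(\cdot\mid x_D)$ of a distribution $q$, with arbitrary rows at null contexts. Let $G=(G_1,\dots,G_K)$ be an ordered partition of $[L]$ into nonempty groups, and let $\before{k}$ be the union of the groups before $G_k$. Decoding along $G$ takes $K$ steps and has the output law
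\[
  S_G[Q](x)=\prod_{k=1}^K\prod_{i\in G_k}Q_i(x_i\mid x_{\before{k}}).
\]
A \emph{schedule} is a law $\nu$ on ordered partitions. It is state independent: it does not depend on the table or on the sampled values. We write $S[Q]=\E_{G\sim\nu}S_G[Q]$, $S(q)=S[\cond(q)]$ and $S_G(q)=S_G[\cond(q)]$.

A schedule has \emph{deterministic sizes} if it cuts a uniformly random order of $[L]$ at fixed places. \emph{Random remasking with $n$ tokens per step} is the case in which $n$ divides $L$ and all groups have size $n$. The \emph{block sampler} runs random remasking inside consecutive blocks of length $\ell$.

\paragraph{Factorization error.}
The quantity that one-pass theory controls is
\begin{equation}\label{eq:eps}
  \eps_\nu(p)=\E_G\kl{p}{S_G(p)}=\sum_{D,i}v(D,i)\,H(x_i\mid x_D)-H(p).
\end{equation}
Here entropies are under $p$, sums over $D,i$ range over $i\notin D\subset[L]$, and $v(D,i)$ is the probability that $i$ is decoded when exactly the positions in $D$ are known. The error is zero for product distributions. We also use the total correlation $\TC(p)=\sum_iH(x_i)-H(p)$ and its dual $\DTC(p)=H(p)-\sum_iH(x_i\mid x_{-i})$.

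\paragraph{Learning error.}
Let $w(D,i)=|D|!\,(L-|D|-1)!/L!$ be the probability that $D$ is the set of predecessors of $i$ in a uniformly random order. The standard masked diffusion loss is the cross-entropy with these weights \citep{ou2025}. On training data $q$, its excess over the minimum is
\[
  \cL(q,Q)=\sum_{D,i}w(D,i)\,\E_{x\sim q}\kl{q_i(\cdot\mid x_D)}{Q_i(\cdot\mid x_D)} .
\]
The chain rule gives $\cL(p,\cond(q))=\kl pq$.

\paragraph{The loop.}
Starting from $q_0=p$, round $t$ learns a table $Q_t$ from $q_t$ and forms the next training distribution:
\begin{equation}\label{eq:loop}
  \cL(q_t,Q_t)\le\delta,\qquad q_{t+1}=\lambda p+(1-\lambda)\,S[Q_t].
\end{equation}
The tables are otherwise arbitrary and need not come from a joint distribution. \emph{Perfect learning} is the case $\delta=0$, that is, $Q_t=\cond(q_t)$.

\section{How much real data a parallel sampler needs}\label{sec:threshold}

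Learning is perfect throughout this section. The proofs are in Appendix~\ref{app:threshold}, except for that of Proposition~\ref{prop:binary}, which is in Appendix~\ref{app:finish}.

\subsection{The worst case of every round}

\begin{theorem}[Exact worst case]\label{thm:exact}
Fix $n\ge2$, $\lambda\in[0,1)$ and $\eps>0$, and let
\begin{equation}\label{eq:gw}
  a_0=1,\qquad a_{t+1}=\lambda+(1-\lambda)\,e^{-\eps}a_t^{\,n}.
\end{equation}
\begin{enumerate}
\item[(a)] If no group of $\nu$ has more than $n$ positions and $\eps_\nu(p)\le\eps$, then $\kl p{q_t}\le-\log a_t$ for all $t$.
\item[(b)] For random remasking with $n$ tokens per step and every $t$,
\[
  \sup\kl p{q_t}=-\log a_t ,
\]
where the supremum is over all lengths, all alphabets and all full-support $p$ with $\eps_\nu(p)\le\eps$.
\end{enumerate}
\end{theorem}

The recursion describes a family tree. A training sample is real with probability $\lambda$, and otherwise has $n$ parents in the previous round. Each synthetic member of the tree is spoiled with probability $1-e^{-\eps}$. Then $a_t$ is the probability that a sample of round $t$ and all its ancestors are unspoiled.

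The exponent $n$ arises because the positions of one step are drawn without seeing each other, so each can reproduce the same defect of the model. In terms of divergences,
\begin{equation}\label{eq:one-round}
  \kl p{S(q)}\le\eps_\nu(p)+n\kl pq\qquad\text{for all }p,q .
\end{equation}
The factorization error on the right is that of $p$. The iterates $q_t$ may be much harder to decode in parallel than the data, but their own factorization errors never enter.

Taking $p=q(\cdot\mid A)$ in \eqref{eq:one-round} gives $S(q)(A)\ge e^{-\eps_\nu(q(\cdot\mid A))}q(A)^n$ for every event $A$ of positive probability. For binary sequences and the event that no end token occurs, the prefactor is one and this is the speed limit of \citet[Thm.~3.6]{han2026}. In general the prefactor takes the place of that theorem's hypothesis on the end-token hazard.

\subsection{The threshold}

\begin{corollary}[Phase transition]\label{cor:phase}
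Let $\lambda\in(0,1)$ and $\varrho=(1-\lambda)n$, and let $R(\eps)=\sup_t(-\log a_t)$ be the worst-case error over all rounds. As $\eps\to0$,
\[
  R(\eps)\sim
  \begin{cases}
    (1-\lambda)\,\eps/(1-\varrho) & \text{if }\lambda>1-1/n,\\[2pt]
    \sqrt{2\eps/(n(n-1))} & \text{if }\lambda=1-1/n,\\[2pt]
    -\log a_* & \text{if }\lambda<1-1/n,
  \end{cases}
\]
where $a_*$ is the root in $(0,1)$ of $a=\lambda+(1-\lambda)a^n$. In the first case the expression is also an upper bound for every $\eps$.
\end{corollary}

For $n=4$ and $\lambda=\frac12$ we have $a_*\approx0.544$ and $a_*^4\approx0.087$. In the examples of Proposition~\ref{prop:code} below, at large lengths, about $91\%$ of the generated samples eventually fall in a set that the data almost never visit, however small the one-pass error is.

Accumulating data keeps the error of some self-consuming loops bounded \citep{gerstgrasser2024}. In this loop it does not.

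\begin{corollary}[Accumulation]\label{cor:accumulate}
Replace \eqref{eq:loop} by $q_t=\frac1{t+1}\bigl(p+\sum_{u<t}S(q_u)\bigr)$. For fixed $n\ge2$ and $\eps>0$, the supremum in Theorem~\ref{thm:exact}(b) becomes $\log(t+1)-O(1)$.
\end{corollary}

The bound $\log(t+1)$ holds whatever the synthetic data are. In the worst case, then, all synthetic rounds together are worth a bounded number of real ones.

\subsection{Where the worst case comes from}

A single large step causes the instability, wherever it stands in the schedule.

\begin{proposition}[One large step]\label{prop:code}
Let $\nu$ have deterministic sizes, and suppose that one of its steps decodes $n\ge2$ positions while $M>n$ are masked. For $\eps>0$ let
\[
  b_0=1,\qquad b_{t+1}=\lambda+(1-\lambda)\,e^{-\eps}\Bigl(b_t+(1-b_t)\frac nM\Bigr)^{n}.
\]
For all $T$ and $\xi>0$ there are an alphabet, a full-support $p$ with $\eps_\nu(p)\le\eps$, and a set $V$ such that $p(V)\ge1-\xi$ and $q_t(V)\le b_t+\xi$ for all $t\le T$. If $(1-\lambda)\,n\,(1-n/M)>1$, then $\lim_tb_t\le b_*$ for some $b_*<1$ that does not depend on $\eps$.
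\end{proposition}

The data are concentrated on the valid words $V$ of a twisted Reed--Solomon code, in which the large step determines the rest of the word. An invalid word looks invalid at almost every position that this step can choose. The output is therefore valid essentially only when all $n$ symbols of the step come from valid words, which is the family tree of \eqref{eq:gw}.

For the block sampler, place this example in the first block and make all other positions independent. With $\ell=32$ and $n=4$, the setting of \citet{han2026}, an arbitrarily small error can grow to a constant when $\lambda<5/7$. By Theorem~\ref{thm:exact}(a) and Corollary~\ref{cor:phase}, it cannot when $\lambda\ge3/4$.

The transition also occurs without codes or large alphabets. Write $\zero$ for the all-zero sequence.

\begin{proposition}[Binary data]\label{prop:binary}
Consider random remasking with $n$ tokens per step and $0<\lambda<1-1/n$. For all $\eps,\xi>0$ there are $L$, $T$ and a full-support mixture $p$ of two product distributions on $\{0,1\}^L$ with $\eps_\nu(p)\le\eps$, $p(\zero)\ge1-\xi$ and $q_T(\zero)\le a_*+\xi$.
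\end{proposition}

If $1$ is read as the end token, the data contain a rare mode in which end tokens are scattered through the answer, and the loop makes this mode common. The first-order theory of \citet{han2026} does not detect the threshold because it requires a likelihood ratio uniformly close to one. A rare mode has small mass but a large likelihood ratio.

\section{Stabilizing the loop with the schedule}\label{sec:stable}

\subsection{The gain of a schedule}

The \emph{gain} compares how often the sampler uses a row with the weight that training gives it:
\[
  \Gamma(\nu)=\max_{D,i}\frac{v(D,i)}{w(D,i)} .
\]
Both sets of weights sum to $L$, so $\Gamma\ge1$. If $\nu$ is invariant under permutations of the positions, then $\Gamma$ is the maximum over $j$ of the \emph{expected} number of tokens decoded from a context of size $j$. Random remasking has $\Gamma=n$. A schedule that takes large steps, but rarely starts one at any given size, can have $\Gamma$ close to one.

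\begin{theorem}[Guarantee for all rounds]\label{thm:gain}
Let $\lambda\in(0,1)$ and $\varrho=(1-\lambda)\Gamma(\nu)<1$. For every $p$, every sequence of tables satisfying \eqref{eq:loop} and every $t$,
\[
  \kl p{S[Q_t]}\le\frac{2\,\eps_\nu(p)}{1-\varrho}+\frac{4\,\Gamma(\nu)\,\delta}{\lambda(1-\varrho)^2}.
\]
The same bound holds for $\kl p{q_t}$.
\end{theorem}

The first term is due to the sampler and the second to training. The difficulty is that the training error is measured on the drifting distribution $q_t$, while the goal concerns $p$. Real data allow us to pass from one to the other through a triangle inequality for the loss, Lemma~\ref{lem:triangle} (proofs: Appendix~\ref{app:stable}).

\subsection{Shifted schedules}

Fix a growth rate $s>0$ and a cap $\Delta\in(0,\infty]$, and put
\[
  g(s)=\frac{e^s-1}{s},\qquad \psi(u)=\min\{su,\Delta\}.
\]
Let $\tau:\mathbb R\to(0,\infty)$ solve $\tau'=\psi(\tau)$ with $\tau(0)=1$. For each sample, draw $U_0,U_1,\dots,U_L$ independently and uniformly from $(0,1)$, and set $\tau_k=\tau(k+U_0)$ for $k\in\mathbb Z$. The \emph{shifted schedule} decodes the nonempty sets among $\{i:\tau_k\le U_i<\tau_{k+1}\}$ in increasing order of $k$. For $\Delta=\infty$ the grid is geometric with a random phase, $\tau_k=e^{s(k+U_0)}$. For small $\Delta$ it is a geometric warm-up followed by about $\Delta L$ tokens per step.

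\begin{proposition}[Gain, cost and accuracy]\label{prop:shifted}
The shifted schedule has $\Gamma\le g(s)$ and
\begin{gather*}
  \E K\le\frac1\Delta+\frac{1+\log\bigl(1+g(s)L\min\{s,\Delta\}\bigr)}{s},\\
  \eps_\nu(p)\le\bigl(g(s)-1\bigr)\DTC(p).
\end{gather*}
For finite $\Delta$, also $\eps_\nu(p)\le\Delta\,\bigl(\TC(p)+\DTC(p)\bigr)$.
\end{proposition}

\begin{corollary}[Any real-data fraction suffices]\label{cor:any}
For $0<s\le\lambda<1$ the shifted schedule satisfies
\[
  \sup_t\kl p{S[Q_t]}\le\frac{4\,\eps_\nu(p)}{\lambda}+\frac{28\,\delta}{\lambda^3}.
\]
\begin{enumerate}
\item[(a)] With $s=\lambda$ and $\Delta=n/L$, we have $\E K\le L/n+(1+\log(1+2n))/\lambda$ and $\eps_\nu(p)\le\frac nL(\TC(p)+\DTC(p))$.
\item[(b)] Let $\DTC(p)\le B$ and $0<\gamma\le B$. With $s=\lambda\gamma/B$ and $\Delta=\infty$, the first term is at most $4\gamma$ and $\E K\le\frac{B}{\lambda\gamma}(1+\log(1+2L))$.
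\end{enumerate}
\end{corollary}

Part (a) keeps the speed of $n$ tokens per step, up to an additive term, and the order of its one-pass bound \citep{li2025}. Part (b) extends the one-pass step count in terms of $\DTC$ \citep{chen2025,zhao2026} to infinitely many rounds, at the cost of a factor $1/\lambda$.

\paragraph{Blocks.}
The proof of Theorem~\ref{thm:gain} uses only that $w\ge0$ and $\cL(p,\cond(q))=\kl pq$. It therefore applies when the loss and the gain are defined by any law on orders, such as an order that goes through the blocks and is uniform inside each. Under perfect learning the choice of loss is immaterial. Run the shifted schedule with $s=0.52$ and $\Delta=\infty$ inside blocks of $32$. It takes fewer than $8$ steps per block on average and has gain below $4/3$. Compared with four tokens per step, the threshold falls from at least $5/7$ to below $1/4$ at no extra cost in steps. The factorization errors of the two schedules differ, and both depend on the data.

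\section{How few steps a stable loop can take}\label{sec:steps}

Call a sequence of schedules $(\nu_L)$, with $L\to\infty$, \emph{$\lambda$-stable} if
\[
  \eps_{\nu_L}(p_L)\to0\ \text{ and }\ \delta_L\to0
  \qquad\text{imply}\qquad
  \sup_t\TV(p_L,q_{L,t})\to0
\]
for every choice of alphabets, data $p_L$ and tables in \eqref{eq:loop}. No rate is required. Learning error has to be part of the definition. A single fixed partition stops drifting after one round when $\delta=0$ \citep[Prop.~B.1]{han2026}, but it always uses a row of training weight $1/L$, so a vanishing loss can spoil its output.

\begin{theorem}[Steps versus real data]\label{thm:steps}
Let $\lambda\in(0,1)$, and let $s_\lambda>0$ solve $(1-\lambda)\,g(s_\lambda)=1$.
\begin{enumerate}
\item[(a)] For every $\kappa>1/s_\lambda$ there is a $\lambda$-stable sequence with $\E K\le\kappa\log L$ for all large $L$.
\item[(b)] Every $\lambda$-stable sequence has $\liminf_L\E K/\log L\ge1/s_\lambda$.
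\item[(c)] Every $\lambda$-stable sequence with deterministic sizes has $\liminf_LK/L\ge1-\lambda$.
\end{enumerate}
\end{theorem}

Shifted schedules are thus optimal, including the constant. Since $s_\lambda\sim2\lambda$ as $\lambda\to0$, a small fraction $\lambda$ of real data costs about $(\log L)/(2\lambda)$ steps. By (c), a deterministic warm-up does not achieve this, whether its sizes follow a cosine or a geometric law. Randomizing the sizes reduces the number of steps from linear to logarithmic.

The proof of (b) has three parts (Appendix~\ref{app:steps}). First, a stable sampler cannot rely on rows that the loss barely weights. Second, for any sampler with this property the loop reduces, as $L\to\infty$, to a scalar recursion for the weight of a rare mode whose tokens differ from the data at a rate $\beta$. Third, steps taken near context size $1/\beta$ amplify this mode. A schedule with $\kappa\log L$ steps has to spread them over all scales between $1$ and $L$. Averaging over $\log\beta$ finds a scale at which the amplification is at least $g(1/\kappa)-o(1)$.

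\section{Related work}\label{sec:related}

\paragraph{One pass of parallel decoding.}
The split of the one-pass error into a factorization term and a learning term is standard \citep{li2025,chen2025,lavenant2025}, and our upper bounds start from it. Geometric schedules appear in \citet{chen2025} and \citet{wainwright2026}. \citet{zhao2026} randomize the step sizes to adapt to an unknown $\TC$ or $\DTC$, and their second scheme is the closest relative of the shifted schedule. The one-pass rates in Proposition~\ref{prop:shifted} are of the same order as those in these works. What we add is the gain and its role over many rounds. Giving a geometric grid a random phase is a classical device in online algorithms \citep{chrobak2006}. \citet{chen2025} use maximum distance separable codes as hard instances for one pass. Our code is built so that it is preserved by the loop and passes errors from round to round.

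\paragraph{Training on generated data.}
Collapse under recursive training \citep{shumailov2024} can be prevented in several models by mixing in or accumulating real data \citep{bertrand2024,gerstgrasser2024,hardt2026}. For curation among $k$ candidates, \citet{ferbach2024} bound the drift when the real fraction exceeds $1-1/k$. That condition has the same form as ours, but curation has a bounded likelihood ratio and parallel decoding does not. The closest work is \citet{han2026}, from which we take the loop, the distinction between sampler drift and learning error, and the observation that one parallel step can amplify a rare event. Its speed limit suggested \eqref{eq:one-round}. To our knowledge, no real-data threshold for this loop was known, nor a bound over all rounds in terms of the factorization error for random schedules and arbitrary data.

\section{Limitations and conclusion}\label{sec:conclusion}

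\paragraph{Limitations.}
The thresholds are worst-case statements, and particular data may need less real data. We ran no experiments and do not claim that our examples explain the drift observed in LLaDA. The guarantees are informative when $\eps_\nu(p)$ and $\delta$ are small per sequence, which is demanding for long text, and we have not shown that the factor $\lambda^{-3}$ is necessary. Theorem~\ref{thm:steps} concerns state-independent schedules. Whether adaptive rules can be stable in fewer steps is open, and low-confidence remasking is outside our analysis.

\paragraph{Conclusion.}
One-pass accuracy does not determine whether a sampler is safe to train on. With $n$ tokens in every step, errors multiply as in a branching process with $n$ parents, and a fraction $1-1/n$ of real data is needed to contain them. Random step sizes make any positive fraction sufficient, and Theorem~\ref{thm:steps} gives the number of steps that this requires.

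\section*{Impact Statement}
This work is theoretical. It identifies a way in which rare behaviour can be amplified when models are trained on parallel samples, and a change to the sampler that limits the amplification.

\section*{AI Disclosure Statement}
The results and the text were produced by an AI system. The proofs have not been checked by a proof assistant.

\begin{thebibliography}{99}\small

\bibitem[Austin et~al.(2021)]{austin2021}
J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow, and R.~van~den Berg. Structured denoising diffusion models in discrete state-spaces. In \emph{NeurIPS}, 2021.

\bibitem[Bertrand et~al.(2024)]{bertrand2024}
Q.~Bertrand, A.~J. Bose, A.~Duplessis, M.~Jiralerspong, and G.~Gidel. On the stability of iterative retraining of generative models on their own data. In \emph{ICLR}, 2024.

\bibitem[Chen et~al.(2025)]{chen2025}
S.~Chen, K.~Cong, and J.~Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.

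\bibitem[Chrobak and Kenyon-Mathieu(2006)]{chrobak2006}
M.~Chrobak and C.~Kenyon-Mathieu. Competitiveness via doubling. \emph{ACM SIGACT News}, 37(4), 2006.

\bibitem[Ferbach et~al.(2024)]{ferbach2024}
D.~Ferbach, Q.~Bertrand, A.~J. Bose, and G.~Gidel. Self-consuming generative models with curated data provably optimize human preferences. In \emph{NeurIPS}, 2024.

\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser2024}
M.~Gerstgrasser, R.~Schaeffer, et~al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. In \emph{COLM}, 2024.

\bibitem[Han(2026)]{han2026}
Z.~Han. Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463, 2026.

\bibitem[Hardt(2026)]{hardt2026}
M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

\bibitem[Jacod and Shiryaev(2003)]{jacod2003}
J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

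\bibitem[Lavenant and Zanella(2025)]{lavenant2025}
H.~Lavenant and G.~Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

\bibitem[Li and Cai(2025)]{li2025}
G.~Li and C.~Cai. A convergence theory for diffusion language models: An information-theoretic perspective. arXiv:2505.21400, 2025.

\bibitem[Nie et~al.(2025)]{nie2025}
S.~Nie, F.~Zhu, et~al. Large language diffusion models. arXiv:2502.09992, 2025.

\bibitem[Ou et~al.(2025)]{ou2025}
J.~Ou, S.~Nie, et~al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. In \emph{ICLR}, 2025.

\bibitem[Sahoo et~al.(2024)]{sahoo2024}
S.~S. Sahoo, M.~Arriola, et~al. Simple and effective masked diffusion language models. In \emph{NeurIPS}, 2024.

\bibitem[Shi et~al.(2024)]{shi2024}
J.~Shi, K.~Han, Z.~Wang, A.~Doucet, and M.~K. Titsias. Simplified and generalized masked diffusion for discrete data. In \emph{NeurIPS}, 2024.

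\bibitem[Shumailov et~al.(2024)]{shumailov2024}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal. AI models collapse when trained on recursively generated data. \emph{Nature}, 631:755--759, 2024.

\bibitem[Wainwright(2026)]{wainwright2026}
M.~J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.

\bibitem[Zhao and Cai(2026)]{zhao2026}
Y.~Zhao and C.~Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.

\end{thebibliography}

\appendix

\section{Summary of results}\label{app:summary}

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Schedule & Expected steps & Real-data threshold & Learning\\
\midrule
Random remasking, all lengths & $L/n$ & $1-1/n$ & perfect\\
Blocks of $32$, four per step & $8$ per block & in $[5/7,\,3/4]$ & perfect\\
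Blocks of $32$, shifted & below $8$ per block & below $1/4$ & perfect\\
Shifted, $s\le1$, $\Delta=n/L$ & $L/n+O(s^{-1}\log n)$ & at most $1-1/g(s)$ & with error\\
Best state-independent & $\kappa\log L$ & $1-1/g(1/\kappa)$ & with error\\
Deterministic sizes & $o(L)$ & $1$ & with error\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{The upper bound}

\begin{lemma}[One round]\label{lem:one-round}
For every $p$ and every table $Q$,
\[
  \kl p{S[Q]}\le\eps_\nu(p)+\Gamma(\nu)\,\cL(p,Q).
\]
If no group has more than $n$ positions, then \eqref{eq:one-round} holds.
\end{lemma}

\begin{proof}
By convexity, $\kl p{S[Q]}\le\E_G\kl p{S_G[Q]}$. Inserting $S_G(p)$ in the logarithm gives
\[
  \kl p{S_G[Q]}=\kl p{S_G(p)}+\sum_k\sum_{i\in G_k}\E_p\kl{p_i(\cdot\mid x_{\before k})}{Q_i(\cdot\mid x_{\before k})}.
\]
After averaging over $G$, the double sum is $\cL(p,Q)$ with $v$ in place of $w$. This proves the first claim.

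For the second, let $Q=\cond(q)$ and assume that $\kl pq<\infty$. By data processing, the term of each $i\in G_k$ is at most $\E_p\kl{p(x_{G_k}\mid x_{\before k})}{q(x_{G_k}\mid x_{\before k})}$. Each of these group terms is counted at most $n$ times, and they sum over $k$ to $\kl pq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
The function $J(r)=e^{-\kl pr}=\prod_{x:\,p(x)>0}(r(x)/p(x))^{p(x)}$ is a weighted geometric mean, so it is concave in $r$. We have $J(p)=1$, and \eqref{eq:one-round} says that $J(S(q))\ge e^{-\eps}J(q)^n$. Hence $J(q_{t+1})\ge\lambda+(1-\lambda)e^{-\eps}J(q_t)^n$, and $J(q_t)\ge a_t$ by induction.
\end{proof}

\subsection{The code}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
\emph{Construction.} Let $j=L-M$ be the number of positions decoded before the given step, and let $d=j+n<L$. Take a finite field $\F$ with $m\ge L$ elements, distinct points $\alpha_1,\dots,\alpha_L\in\F$, and a set $A\subseteq\F$ of density $\sigma=|A|/m>e^{-\eps}$. For large $m$ we can take $\sigma$ as close to $e^{-\eps}$ as we wish.

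For a polynomial $P\in\F[X]$ of degree less than $d$, let $\chi(P)=0$ if its coefficient of $X^{d-1}$ lies in $A$, and $\chi(P)=1$ otherwise. The alphabet is $\cX=\F^2$. The code $C$ has one word for each pair $P,\tilde P$ of polynomials of degree less than $d$:
\[
  x_i=(y_i,z_i)=\bigl(P(\alpha_i),\ \tilde P(\alpha_i)+\chi(P)\,\alpha_i^d\bigr).
\]
Every assignment to $d$ positions extends to exactly one word, because the $y_i$ determine $P$ and then the $z_i$ determine $\tilde P$. Let $V$ be the set of words with $\chi(P)=0$ and $\deg\tilde P<j$, where $j=0$ means $\tilde P=0$. Then $|V|=\sigma m^{d+j}$.

\emph{Symmetry.} Consider the translations $x_i\mapsto x_i+(B(\alpha_i),\tilde B(\alpha_i))$ with $\deg B<d-1$ and $\deg\tilde B<j$. They do not change $\chi$, so they preserve $C$ and $V$. Let $q$ be invariant under them and let $|D|=j$. Then:
\begin{enumerate}
\item[(i)] $x_D$ is uniform under $q$, and $q(V\mid x_D)=q(V)$ for every $x_D$. Indeed, the translations act transitively on the assignments to $D$.
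\item[(ii)] For $i\notin D$, given $x_D$, the coordinate $y_i$ is uniform and independent of $z_i$. Indeed, $j<d-1$, so we may take $\tilde B=0$ and let $B$ vanish at the points of $D$ and take any value at $\alpha_i$.
\end{enumerate}

\emph{An invariant class.} Let $\cP$ be the convex set of invariant distributions whose support is exactly $C$. Under $q\in\cP$, every assignment to at most $d$ positions has positive probability. The sampler completes a step at exactly $d$ positions, reaches every assignment to them with positive probability, and then writes out the unique word that extends it. It commutes with the translations. Hence $S(q)\in\cP$, and the sampler never meets a null context.

\emph{One round.} Let $q\in\cP$ and $b=q(V)$. Condition on the set $D$ of the first $j$ positions and on their values. The next group $I$ is a uniform $n$-subset of the other $M$ positions. Let $P_D$ be the polynomial of degree less than $j$ that interpolates $z_D$, and put $\omega_i=q(z_i=P_D(\alpha_i)\mid x_D)$.

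The output lies in $V$ if and only if $\chi(P)=0$ and $z_i=P_D(\alpha_i)$ for all $i\in I$. By (ii), the sampled $y_I$ is uniform and independent of $z_I$. By Lagrange interpolation, the coefficient of $X^{d-1}$ in $P$ is a nonconstant affine function of $y_I$, so it is uniform. Given $I$, the output therefore lies in $V$ with probability $\sigma\prod_{i\in I}\omega_i$.

For a word outside $V$ that agrees with $x_D$, the polynomial $\tilde P+\chi(P)X^d-P_D$ is nonzero and has degree at most $d$. It has $j$ roots at the points of $D$, so it has at most $n$ others. With (i), this gives $\sum_{i\notin D}\omega_i\le Mb+n(1-b)$. Maclaurin's inequality states that the average of $\prod_{i\in I}\omega_i$ over $n$-subsets is at most the $n$-th power of the average of the $\omega_i$. Thus
\begin{equation}\label{eq:code}
  S(q)(V)\le\sigma\Bigl(b+(1-b)\frac nM\Bigr)^n .
\end{equation}

\emph{The data.} Let $p^\circ$ be uniform on $V$. It is invariant, so (i) and (ii) give $S_G(p^\circ)(x)=m^{-2j}m^{-n}=\sigma p^\circ(x)$ for $x\in V$. Hence $\eps_\nu(p^\circ)=-\log\sigma<\eps$.

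Mixing $p^\circ$ with a small amount of the uniform law on $C$ gives $p'\in\cP$ with $p'(V)>1-\xi$. Also $\eps_\nu(p')<\eps$, because \eqref{eq:eps} is continuous in $p$. The loop with data $p'$ stays in $\cP$. The right side of \eqref{eq:code} increases with $b$, so for $\sigma$ close enough to $e^{-\eps}$ this loop has $q_t(V)\le b_t+\xi/2$ for $t\le T$.

\emph{Full support.} The map $S$ is continuous at every $q\in\cP$. To see this, fix $G$ and $x$, and let $q'\to q$. The factors of $S_G(q')(x)$ converge as long as their contexts have positive $q$-probability. If a null context occurs, the product of the factors before the first such context converges to the probability that the sampler for $q$ reaches it, which is zero. So the first $T$ iterates depend continuously on the data at $p'$. Mixing $p'$ with a small enough amount of the uniform law on $\cX^L$ gives the required $p$.

\emph{The limit.} Let $\phi_\eps$ be the map in the recursion for $b_t$. It is increasing and $\phi_\eps(1)<1$, so $b_t$ decreases to a fixed point. The map $\phi_0$ is convex, fixes $1$, and has slope $(1-\lambda)n(1-n/M)$ there. If this slope exceeds one, then $\phi_0$ has a fixed point $b_*<1$, and $\phi_\eps(b)<\phi_0(b)\le b$ on $[b_*,1]$. Hence $\lim_tb_t\le b_*$.
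\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Apply Proposition~\ref{prop:code} to the first step, so that $M=L$. With $H_2$ the binary entropy, data processing gives $\kl p{q_t}\ge-p(V)\log q_t(V)-H_2(p(V))$. Let $\xi\to0$ and then $L\to\infty$, so that $b_t\to a_t$. Part (a) gives the reverse inequality.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The sequence $a_t$ decreases to the unique fixed point $1-\eta$ of \eqref{eq:gw} in $[0,1]$. As $\eps\to0$, this point increases to the smallest fixed point of $a\mapsto\lambda+(1-\lambda)a^n$ in $[0,1]$. By convexity, that is $a_*$ if $\varrho>1$ and $1$ otherwise. In the latter case $\eta\to0$ and $R(\eps)\sim\eta$, and the fixed-point equation reads
\[
  (1-\lambda)(1-e^{-\eps})(1-\eta)^n=(1-\varrho)\,\eta+(1-\lambda)\tbinom n2\eta^2+O(\eta^3).
\]
This gives the first two cases. The upper bound follows by iterating $-\log a_{t+1}\le(1-\lambda)(\eps-n\log a_t)$, which is concavity of the logarithm.
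\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:accumulate}]
The proof of Theorem~\ref{thm:exact} applies to any mixture of $p$ and earlier outputs, because $J$ is concave, $\cP$ is convex and $q(V)$ is linear in $q$. The supremum is therefore $-\log a_t$, where now
\[
  c_t:=(t+1)\,a_t=1+e^{-\eps}\sum_{u<t}a_u^n .
\]
Thus $c_{t+1}=c_t\bigl(1+e^{-\eps}a_t^{n-1}/(t+1)\bigr)$. Since $a_t\le1$, we get $c_t=O(t^{e^{-\eps}})$, so $a_t$ decays as a power of $t$. Then $\sum_ta_t^{n-1}/(t+1)$ converges, and $c_t$ is bounded.
\end{proof}

\section{Proofs for Section~\ref{sec:stable}}\label{app:stable}

\subsection{Learning error}

\begin{lemma}[Triangle inequality for the loss]\label{lem:triangle}
If $\lambda>0$ and $q\ge\lambda p$ pointwise, then for every table $Q$,
\[
  \sqrt{\cL(p,Q)}\le\sqrt{\kl pq}+\sqrt{\cL(q,Q)/\lambda}.
\]
\end{lemma}

\begin{proof}
For $x,z\ge0$ let $k(x,z)=x\log(x/z)-x+z$, with $k(0,z)=z$. The divergence between two rows is the sum of $k$ over their entries. We claim that
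\begin{equation}\label{eq:scalar}
  \sqrt{k(x,z)}\le\sqrt{k(x,y)}+\sqrt{B\,k(y,z)}\qquad\text{if }B\ge1\text{ and }x\le By .
\end{equation}
This is immediate if $y=0$ or $z=0$, so let $y,z>0$. Taylor's formula in the first variable gives
\[
  k(x,z)=(x-z)^2I(x,z),\qquad I(x,z)=\int_0^1\frac{(1-u)\,du}{(1-u)z+ux}.
\]
Since $\partial_zk=(z-x)/z$, we have $|\partial_z\sqrt{k(x,z)}|=1/(2z\sqrt{I(x,z)})$ for $z\ne x$. The hypothesis gives $I(x,z)\ge I(y,z)/B$, and so
\[
  \bigl|\partial_z\sqrt{k(x,z)}\bigr|\le\sqrt B\,\bigl|\partial_z\sqrt{k(y,z)}\bigr|\qquad(z\ne x,y).
\]
The function $\sqrt{k(y,\cdot)}$ vanishes at $y$ and is monotone on each side of $y$. Integrating from $y$ to $z$ proves \eqref{eq:scalar}.

Now take a context $c=x_D$ with $p(c)>0$, a position $i\notin D$ and a symbol $a$. Put $x=p_i(a\mid c)$, $y=q_i(a\mid c)$, $z=Q_i(a\mid c)$ and $B=q(c)/(\lambda p(c))$. Both conditions in \eqref{eq:scalar} follow from $q\ge\lambda p$. Apply Minkowski's inequality with the weights $w(D,i)\,p(c)$. The three squared norms are $\cL(p,Q)$, $\cL(p,\cond(q))=\kl pq$ and $\cL(q,Q)/\lambda$.
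\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $e_t=\kl p{S[Q_t]}$ and $e_{-1}=0$. For every $t\ge0$ we have $q_t\ge\lambda p$, and $\kl p{q_t}\le(1-\lambda)e_{t-1}$ by convexity. Lemmas~\ref{lem:one-round} and~\ref{lem:triangle} give
\[
  e_t\le\eps_\nu(p)+\Bigl(\sqrt{\varrho\,e_{t-1}}+\sqrt{\Gamma\delta/\lambda}\Bigr)^2
  \le\eps_\nu(p)+\sqrt\varrho\,e_{t-1}+\frac{\Gamma\delta}{\lambda(1-\sqrt\varrho)} .
\]
The second step is $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ with $\theta=\sqrt\varrho$. Sum the geometric series and use $1-\sqrt\varrho\ge(1-\varrho)/2$.
\end{proof}

\subsection{Shifted schedules}

\begin{proof}[Proof of Proposition~\ref{prop:shifted}]
Write $g=g(s)$. Since $\psi$ is $s$-Lipschitz, $\psi(\tau(u+z))\le e^{sz}\psi(\tau(u))$ for $z\ge0$. Integrating over $z\in[0,1]$ gives $\tau_{k+1}-\tau_k\le g\,\psi(\tau_k)$. The uniform shift gives, for every measurable $F\ge0$,
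\[
  \E\sum_kF(\tau_k)=\int_0^\infty F(u)\,\frac{du}{\psi(u)} .
\]

\emph{Gain.} Position $i$ is decoded from $D$ when, for some $k$, we have $U_i\in[\tau_k,\tau_{k+1})$ and $D=\{l\ne i:U_l<\tau_k\}$. Hence
\begin{align*}
  v(D,i)&\le\E\sum_{k:\,\tau_k<1}g\,\psi(\tau_k)\,\tau_k^{|D|}(1-\tau_k)^{L-1-|D|}\\
  &=g\int_0^1u^{|D|}(1-u)^{L-1-|D|}\,du=g\,w(D,i).
\end{align*}

\emph{Steps.} The $k$-th set is empty if $\tau_k\ge1$. Otherwise it is nonempty with probability at most $\min\{1,gL\psi(\tau_k)\}$. So $\E K\le\int_0^1\min\{1,gL\psi(u)\}\,du/\psi(u)$. Split the integral at $u_0=\min\{1,\Delta/s\}$. The upper part is at most $1/\Delta$. With $c=gLsu_0$, the lower part is $s^{-1}\int_0^c\min\{1,z\}\,dz/z\le s^{-1}(1+\log(1+c))$.

\emph{Accuracy.} We have $H(p)=\sum_{D,i}w(D,i)H(x_i\mid x_D)$, and $\sum_Dv(D,i)=\sum_Dw(D,i)=1$ for each $i$. Therefore
\[
  \eps_\nu(p)=\sum_{D,i}\bigl(v(D,i)-w(D,i)\bigr)\bigl[H(x_i\mid x_D)-H(x_i\mid x_{-i})\bigr].
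\]
The brackets are nonnegative, and their sum with the weights $w$ is $\DTC(p)$. Thus every schedule satisfies
\begin{equation}\label{eq:dtc}
  \eps_\nu(p)\le(\Gamma(\nu)-1)\DTC(p).
\end{equation}
For the last bound let $\Phi(u)=\sum_i\E H(x_i\mid x_D)$, where $D$ contains each position other than $i$ independently with probability $u$. This function is nonincreasing, $\int_0^1\Phi=H(p)$, and $\Phi(0)-\Phi(1)=\TC(p)+\DTC(p)$. Let $u^-$ be the last grid point at or below $u$, so that $u^-\ge\max\{u-\Delta,0\}$. Then
\[
  \eps_\nu(p)=\E\int_0^1\bigl(\Phi(u^-)-\Phi(u)\bigr)\,du\le\Delta\,\bigl(\Phi(0)-\Phi(1)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The power series of $g$ gives $(1-\lambda)g(\lambda)\le1-\lambda/2$. For $s\le1$ it also gives $g(s)\le e-1<7/4$ and $g(s)-1\le s$. Insert these bounds in Theorem~\ref{thm:gain} and Proposition~\ref{prop:shifted}.
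\end{proof}

\section{Proofs for Section~\ref{sec:steps}}\label{app:steps}

In this appendix limits are taken as $L\to\infty$, and we usually omit the index $L$. For an ordered partition write $n_k=|G_k|$ and $N_k=n_1+\dots+n_k$, with $N_0=0$. We use repeatedly that the weights $w(D,i)$ with a given $|D|$ sum to one, and that those with a given $|D|$ and a given $i$ sum to $1/L$.

\subsection{Stable schedules avoid rows that training ignores}

A \emph{score} assigns a number $\varphi(i,x_D)\ge0$ to each row with a binary context. Its \emph{training mean} under a distribution $\mu$ on $\{0,1\}^L$ and its \emph{path sum} are
\[
  \bar\varphi=\sum_{D,i}w(D,i)\,\E_\mu\varphi(i,x_D),\qquad
  \Sigma_\varphi(G,x)=\sum_k\sum_{i\in G_k}\varphi(i,x_{\before k}).
\]
Call $(\nu_L)$ \emph{robust} if, for all sequences of product distributions $\mu$ and scores $\varphi$,
\begin{equation}\label{eq:robust}
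  \bar\varphi\to0\qquad\text{implies}\qquad\Sigma_\varphi\to0\ \text{ in probability under }\nu\otimes\mu .
\end{equation}
Then \eqref{eq:robust} also holds for mixtures of two products whose weights are bounded away from zero, by applying it to each component. A sequence of bounded gain is robust, since $\E\Sigma_\varphi\le\Gamma\bar\varphi$. Both stability and robustness pass to subsequences.

\begin{lemma}[Stability implies robustness]\label{lem:robust}
A $\lambda$-stable sequence with $\lambda<1$ is robust.
\end{lemma}

\begin{proof}
Regard $p=\mu$ as a distribution over the alphabet $\{0,1,*\}$. It is a product, so $\eps_\nu(p)=0$. At a binary context $c$, let the row of $Q_0$ for position $i$ draw from $\mu_i$ with probability $e^{-\varphi(i,c)}$ and return $*$ otherwise. Then $\cL(p,Q_0)=\bar\varphi$, and the output contains no $*$ with probability $\E_{\nu\otimes\mu}e^{-\Sigma_\varphi}$. Hence $\TV(p,q_1)\ge(1-\lambda)(1-\E e^{-\Sigma_\varphi})$. Let later rounds learn perfectly. If $\bar\varphi\to0$, stability forces the left side to zero.
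\end{proof}

\subsection{Reduction to the weight of a rare mode}

For $\beta\in(0,1)$ let $r$ be the law of $L$ independent Bernoulli($\beta$) bits. Let $o$ be the point mass at $\zero$, and put
\[
  \mu_\eta=(1-\eta)\,o+\eta\,r .
\]
Let $0<\eta<1$. At a context that contains a one, the rows of $\mu_\eta$ are Bernoulli($\beta$). At a context of $j$ zeros they are Bernoulli($h_j$), where
\begin{equation}\label{eq:hazard}
  h_j=\frac{\beta\eta(1-\beta)^j}{1-\eta+\eta(1-\beta)^j},\qquad
  \beta\eta(1-\beta)^j\le h_j\le\min\Bigl\{\beta,\frac{\beta(1-\beta)^j}{1-\eta}\Bigr\}.
\end{equation}
So the output of $S(\mu_\eta)$ contains a one with probability
\[
  f(\eta)=1-\E_G\prod_k(1-h_{N_{k-1}})^{n_k},
\]
and $f$ is increasing in $\eta$.

\begin{proposition}[Scalar reduction]\label{prop:reduction}
Let $(\nu_L)$ be robust. Let $\beta=\beta_L\le\bar\beta<1$ with $\beta L\to\infty$, and let $\eta=\eta_L$ be bounded away from $0$ and $1$. If $\TV(q,\mu_\eta)\to0$, then $\TV(S(q),\mu_{f(\eta)})\to0$.
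\end{proposition}

\begin{proof}
Write $\mu=\mu_\eta$ and $f=f(\eta)$. Let $\Prob$ be the joint law of $(G,x)$ when the sampler is run with $\cond(\mu)$. Let $N$ be the number of positions decoded by the end of the first step that produces a one, with $N=0$ if $x=\zero$.

\emph{Step 1: the first one appears on the scale $1/\beta$.} We show that
\begin{equation}\label{eq:tight}
  \lim_{B\to\infty}\limsup_L\Prob(\beta N>B)=0 .
\end{equation}
It suffices to show that $\Prob(\beta N>B)\to0$ for every sequence $B=B_L\to\infty$. Put $j_0=\sqrt B/\beta$ and consider the two scores
\[
  \varphi_1=\frac\beta B\,\ind[|D|\le j_0],\qquad \varphi_2=h_{|D|}\,\ind[|D|>j_0].
\]
Their training means are at most $(\sqrt B+1)/B$ and $e^{-\sqrt B}/(1-\eta)$. Their path sums depend only on $G$, and they tend to zero in probability by \eqref{eq:robust}. If the first one appears in a step that starts at size at most $j_0$, then $\beta N/B\le\Sigma_{\varphi_1}$. Given $G$, it appears in a later step with probability at most $\min\{1,\Sigma_{\varphi_2}\}$. This proves \eqref{eq:tight}.

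\emph{Step 2: a bounded likelihood ratio.} Fix $B$. Let $D_G$ be the longest initial union of groups with at most $B/\beta$ positions, which may be empty, and put
\[
  Z_G(x)=\ind[x_{D_G}\text{ contains a one}]\;\frac{S_G(\mu)(x)}{r(x)} .
\]
The indicator is that of the event $\{x\ne\zero,\ \beta N\le B\}$. In the ratio, all factors after the step with the first one cancel. Each remaining factor is at most $1/(1-\beta)$, because $h_j\le\beta$. So $Z_G$ depends only on $x_{D_G}$, and
\[
  0\le Z_G\le(1-\beta)^{-B/\beta}\le C_B:=e^{B/(1-\bar\beta)} .
\]
Since $\mu\ge\eta r$ and $\mu(\zero)\ge1-\eta$, every set $E$ of pairs $(G,x)$ satisfies
\[
  \Prob(E)\le\Prob(\beta N>B)+\max\Bigl\{\frac{C_B}\eta,\frac1{1-\eta}\Bigr\}\,(\nu\otimes\mu)(E).
\]
By \eqref{eq:tight}, events whose probability tends to zero under $\nu\otimes\mu$ also have probability tending to zero under $\Prob$.

\emph{Step 3: the case $q=\mu$.} For a set $A$ of at most $B/\beta$ positions, the score $\beta\,\ind[i\in A,\ |D|\le B/\beta]$ has training mean at most $(B+1)B/(\beta L)\to0$. Its path sum is at least $\beta|A\cap D_G|$. Applying \eqref{eq:robust} to the worst set at each length gives
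\begin{equation}\label{eq:overlap}
  \max_{|A|\le B/\beta}\E_G\min\{1,\beta|A\cap D_G|\}\to0 .
\end{equation}
For two partitions $G,G'$ let $I=D_G\cap D_{G'}$. Under $r$, the variables $Z_G$ and $Z_{G'}$ are independent given $x_I$, so their covariance equals that of their conditional expectations given $x_I$. Each conditional expectation lies in $[0,C_B]$ and is constant on the event that $x_I$ is all zeros. Its variance is therefore at most $C_B^2\min\{1,\beta|I|\}$, and so is $|\Cov_r(Z_G,Z_{G'})|$. Average over independent $G,G'$ and use \eqref{eq:overlap} with $A=D_{G'}$. For $Z=\E_GZ_G$ we obtain $\Var_r(Z)\to0$.

The measure $S(\mu)$ is the sum of $(1-f)\,o$, the measure $Zr$, and a nonnegative remainder of mass $\Prob(\beta N>B)$. Also $\E_rZ=f-\Prob(\beta N>B)$. Hence
\[
  \|S(\mu)-\mu_f\|_1\le\sqrt{\Var_r(Z)}+2\,\Prob(\beta N>B).
\]
Let $L\to\infty$ and then $B\to\infty$ to get $\TV(S(\mu),\mu_f)\to0$.

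\emph{Step 4: the rows of $q$ and $\mu$ are close along the sampler's path.} For two distributions put $\mathsf H(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$. Then $\mathsf H\le\TV\le\sqrt{2\mathsf H}$. If the positions are revealed in a fixed order, and $D_i$ is the set of predecessors of $i$, then telescoping gives
\begin{equation}\label{eq:hellinger}
  \mathsf H(P,P')=\sum_i\sum_{c=x_{D_i}}\sqrt{P(c)P'(c)}\;\mathsf H\bigl(P_i(\cdot\mid c),P'_i(\cdot\mid c)\bigr).
\end{equation}
Let $\varphi(i,c)=\mathsf H(\mu_i(\cdot\mid c),q_i(\cdot\mid c))$, and call $c$ \emph{good} if $q(c)\ge\mu(c)/4$. Average \eqref{eq:hellinger} for the pair $\mu,q$ over all orders. This shows that the score $\varphi\cdot\ind[c\text{ good}]$ has training mean at most $2\TV(q,\mu)$ under $\mu$. Its path sum therefore tends to zero in probability under $\nu\otimes\mu$.

For fixed $G$, let $E_G$ be the set of $x$ for which some context $x_{\before k}$ is not good. It is a disjoint union of cylinders, one for each first such context, so $q(E_G)\le\mu(E_G)/4$. It follows that $\mu(E_G)\le\frac43\TV(q,\mu)$. Hence $\Sigma_\varphi\to0$ in probability under $\nu\otimes\mu$, and by Step 2 also under $\Prob$.

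\emph{Step 5: the outputs are close.} We use a standard stopping argument for Hellinger sums \citep[cf.][Ch.~V]{jacod2003}. Fix $G$ and $\gamma>0$. The sum of $\varphi$ over steps $1,\dots,k$ is known before step $k$ is sampled. Define a hybrid sampler that uses the rows of $q$ at step $k$ if this sum is at most $\gamma$, and the rows of $\mu$ otherwise. Let $P'$ be its output law and $P=S_G(\mu)$.

Along every path, the values of $\mathsf H$ between the rows of $P$ and $P'$ sum to at most $\gamma$. Apply \eqref{eq:hellinger} in an order that follows $G$, and bound $\sqrt{P(c)P'(c)}$ by $(P(c)+P'(c))/2$. This gives $\mathsf H(P,P')\le\gamma$. Moreover $P'(x)=S_G(q)(x)$ whenever $\Sigma_\varphi(G,x)\le\gamma$. So
\[
  \TV\bigl(P,S_G(q)\bigr)=\sum_x\bigl(P(x)-S_G(q)(x)\bigr)_+\le P(\Sigma_\varphi>\gamma)+\sqrt{2\gamma}.
\]
Average over $G$, let $L\to\infty$ using Step 4, and then let $\gamma\to0$. We obtain $\TV(S(\mu),S(q))\to0$, which together with Step 3 proves the proposition.
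\end{proof}

\subsection{A fast schedule amplifies at some scale}

\begin{lemma}[An expanding scale]\label{lem:scale}
Let $\kappa>0$, suppose that $\E K\le\kappa\log L$ for all large $L$, and let $\gamma<g(1/\kappa)$. There are $\eta_*\in(0,1)$ and a sequence $\beta_L\to0$ with $\beta_LL\to\infty$ such that, for all large $L$, we have $f(\eta)\ge\gamma\eta$ for all $\eta\in(0,\eta_*]$.
\end{lemma}

\begin{proof}
Put $s=1/\kappa$. For a cap $\Lambda\ge1$ and $\theta>0$ define
\[
  W(\theta)=\sum_k\min\{\theta n_k,\Lambda\}\,e^{-\theta(N_{k-1}+1)} .
\]

\emph{An upper bound.} Group the steps by the integer $\lfloor\theta N_{k-1}\rfloor$. Within one class, the values $\theta n_k$ of all steps except the last sum to at most one, and the last is capped at $\Lambda$. Summing over the classes gives $W(\theta)\le(1+\Lambda)e^{-\theta}/(1-e^{-1})$. Also $W(\theta)\le\theta L$. Hence
\begin{equation}\label{eq:W}
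  W(\theta)\le\min\{\theta L,\ 4\Lambda e^{-\theta}\}.
\end{equation}

\emph{The average over scales.} Let $y_k=\log\frac{N_k+1}{N_{k-1}+1}$, so that $\sum_ky_k=\log(L+1)$. Substituting $u=\theta(N_{k-1}+1)$ in each term gives
\[
  \int_0^\infty W(\theta)\,\frac{d\theta}\theta=\sum_kF_\Lambda(y_k),\qquad
  F_\Lambda(y)=\int_0^\infty\min\{u(e^y-1),\Lambda\}\,e^{-u}\,\frac{du}u .
\]
We claim that for every $\xi>0$ and all large $\Lambda$,
\begin{equation}\label{eq:tangent}
  F_\Lambda(y)\ge e^s-1+e^s(y-s)-\xi\qquad\text{for all }y\ge0 .
\end{equation}
When $e^y-1\ge\Lambda$, restricting the integral to $\Lambda/(e^y-1)\le u\le1$ gives $F_\Lambda(y)\ge(\Lambda/e)\log((e^y-1)/\Lambda)$. For $\Lambda_0=2e^{s+1}$ this bound is $2e^sy-O(1)$. Since $F_\Lambda$ increases with $\Lambda$, there is a $y_0$ such that \eqref{eq:tangent} holds for all $y\ge y_0$ and $\Lambda\ge\Lambda_0$. On $[0,y_0]$, the continuous functions $F_\Lambda$ increase to $e^y-1$ as $\Lambda\to\infty$, and the convergence is uniform by Dini's theorem. As $e^y-1$ lies above its tangent at $s$, the claim follows.

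Fix such a $\Lambda$, sum \eqref{eq:tangent} over $k$, and take expectations. Since $se^s-e^s+1>0$,
\[
  \int_0^\infty\E W(\theta)\,\frac{d\theta}\theta\ge e^s\log L-(se^s-e^s+1+\xi)\,\E K\ge\bigl(g(s)-\kappa\xi\bigr)\log L .
\]
By \eqref{eq:W}, the part of the integral outside $[(\log L)/L,\ 1/\log L]$ is $O(\log\log L)$. This interval has measure at most $\log L$ under $d\theta/\theta$. So it contains a point $\theta=\theta_L$ with $\E W(\theta)\ge g(s)-\kappa\xi-o(1)$.

\emph{The rare mode.} Put $\beta=1-e^{-\theta}$. Then $\beta\to0$, $\beta/\theta\to1$ and $\beta L\to\infty$. By \eqref{eq:hazard}, $\sum_kn_kh_{N_{k-1}}\ge z:=\eta(\beta/\theta)W(\theta)$, and $z\le4\Lambda\eta$ by \eqref{eq:W}. Using $1-e^{-z}\ge z(1-z/2)$,
\[
  f(\eta)\ge\E(1-e^{-z})\ge\eta\,\frac\beta\theta\,(1-2\Lambda\eta)\,\E W(\theta).
\]
Choose first $\xi$ and then $\eta_*$ small enough.
\end{proof}

\subsection{Completing the proofs}\label{app:finish}

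\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The function $g$ increases from $1$ to $\infty$, so $s_\lambda$ is well defined.

(a) Take the shifted schedule with $\Delta=\infty$ and $1/\kappa<s<s_\lambda$. Proposition~\ref{prop:shifted} gives $\E K\le(\log L)/s+O(1)$ and $(1-\lambda)\Gamma\le(1-\lambda)g(s)<1$. Stability follows from Theorem~\ref{thm:gain} and Pinsker's inequality.

(b) Suppose that the sequence is $\lambda$-stable and that, along a subsequence, $\E K\le\kappa\log L$ with $0<\kappa<1/s_\lambda$. Restrict to this subsequence. It is robust by Lemma~\ref{lem:robust}. Choose $\gamma<g(1/\kappa)$ with $\varrho:=(1-\lambda)\gamma>1$, and take $\beta_L$ and $\eta_*$ from Lemma~\ref{lem:scale}.

Let the data be $p=o$, so that $\eps_\nu(p)=0$. Fix $\eta_0\in(0,\eta_*)$. Let the first table be $Q_0=\cond(\mu_{\eta_0})$, whose excess loss is $\kl o{\mu_{\eta_0}}\le-\log(1-\eta_0)$. Let all later rounds learn perfectly.

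Define $\eta_{t+1}=(1-\lambda)f(\eta_t)$. Since $f$ is increasing, for all large $L$ and all $t\ge1$ we have
\[
  \min\{\varrho^t\eta_0,\eta_*\}\le\eta_t\le1-\lambda .
\]
So Proposition~\ref{prop:reduction} applies in every round. Since $\lambda o+(1-\lambda)\mu_{f(\eta_t)}=\mu_{\eta_{t+1}}$, induction gives $\TV(q_t,\mu_{\eta_t})\to0$ for each fixed $t\ge1$. Take $T$ with $\varrho^T\eta_0\ge\eta_*$. As $r(\zero)\to0$, we get $\TV(p,q_T)\ge\eta_*/2$ for all large $L$.

The constant $\eta_*$ does not depend on $\eta_0$. Letting $\eta_0$ tend to zero slowly enough with $L$ gives loops with $\eps_\nu(p)=0$, $\delta_L\to0$ and $\sup_t\TV(p,q_t)\ge\eta_*/2$. This contradicts stability.

(c) Let the largest step have size $n$ and start at size $j$. The score $\ind[|D|=j]/n$ has training mean $1/n$ and path sum $1$. By Lemma~\ref{lem:robust}, all step sizes are therefore bounded by a constant $C$.

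Choose $M_0>C$ such that $(1-\lambda)n(1-n/M_0)>1$ for every integer $n$ with $1/(1-\lambda)<n\le C$. Suppose that, for infinitely many $L$, a step of such a size is taken while at least $M_0$ positions are masked. The numbers $b_t$ in Proposition~\ref{prop:code} decrease with $M$, and only finitely many $n$ occur. So there is a $c>0$ such that, at each of these lengths, the proposition gives data with $\eps_\nu(p)\le1/L$ and $\sup_t\TV(p,q_t)\ge c$ under perfect learning. This contradicts stability.

Hence, for large $L$, at least $L-M_0$ positions are decoded in steps of size at most $1/(1-\lambda)$. It follows that $K\ge(1-\lambda)(L-M_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Random remasking has gain $n$, so it is robust. Take $p=\mu_{\eta_0}$ with $\beta$ and $\eta_0$ fixed in $(0,1)$. If $Y$ denotes the mixture component, then
\[
  \DTC(p)\le H(p)-\sum_iH(x_i\mid Y)=I(x;Y)\le H_2(\eta_0).
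\]
By \eqref{eq:dtc}, a small enough $\eta_0$ gives $\eps_\nu(p)\le\eps$ and $p(\zero)\ge1-\xi$ at every length.

Define $\eta_{t+1}=\lambda\eta_0+(1-\lambda)f(\eta_t)$, which stays in $[\lambda\eta_0,\,1-\lambda(1-\eta_0)]$. Proposition~\ref{prop:reduction} and induction give $\TV(q_t,\mu_{\eta_t})\to0$ for each fixed $t$. The first step alone shows that
\[
  \eta_{t+1}\ge(1-\lambda)\bigl(1-(1-\beta\eta_t)^n\bigr).
\]
For $\beta$ close to one, the right side is an increasing, strictly concave function of $\eta_t$ that vanishes at zero and has slope greater than one there. Its iterates from $\eta_0$ converge to its positive fixed point, and this point tends to $1-a_*$ as $\beta\to1$. Choose $\beta$ and then $T$ so that $\eta_T\ge1-a_*-\xi/2$ at every length. For large $L$ we get $q_T(\zero)\le1-\eta_T+\xi/2\le a_*+\xi$.
\end{proof}

\end{document}
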